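# Can a Learning-Rate Schedule Make Stochastic Gradient Minimax Optimal for Two-Armed Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Baudry et al. [1] showed that the *Stochastic Gradient Bandit* (SGB) policy can be tuned without knowing the sub-optimality gap. With two arms, its regret is then $O(\sqrt{T\log T})$ if the horizon $T$ is known, and $O(\sqrt T\log T)$ otherwise. We determine how far these bounds can be improved, for two arms, rewards in $[-1,1]$ and arbitrary deterministic learning rates $\eta_t\in[0,1]$.

Our main result is that the worst-case regrets $W_1,W_2,\dots$ of every schedule satisfy $\sum_T W_T^{-2}\le C$, for an absolute constant $C$. Conversely, every sequence $B_T$ with $B_T/\sqrt T$ non-decreasing and $\sum_T B_T^{-2}<\infty$ is attained up to a constant factor. In particular, without the horizon even $O(\sqrt{T\log T\log\log T})$ is impossible. With the horizon, a time-varying schedule attains the minimax rate $\sqrt T$, while the best constant rate gives $\Theta(\sqrt{T\log T/\log\log T})$. The $\sqrt T$ and $B_T$ upper bounds extend, with a factor $K$, to $K$ arms with identical gaps.

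## 1 Introduction

In a two-armed bandit $\nu=(\nu_1,\nu_2)$, a learner pulls an arm $A_t\in\{1,2\}$ in each round $t$ and observes an independent reward $r_t\sim\nu_{A_t}$. Both distributions are supported on $[-1,1]$. We label the arms so that the gap between their means is $\Delta=\mu_1-\mu_2\ge0$. If $p_t$ is the conditional probability of pulling arm 1, the *regret* and the *worst-case regret* are

$$\mathcal R_T(\nu)=\Delta\sum_{t=1}^T\mathbb E[1-p_t],\qquad W_T=\sup_\nu\mathcal R_T(\nu).\tag{1}$$

**Notation** We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Any dependence of constants on other parameters is stated. We denote by $\mathbb E_t$ and $\mathbb P_t$ conditioning on the history before round $t$.

### 1.1 Motivation and related work

SGB [2, Section 2.8] is the softmax policy gradient method for bandits. Mei et al. [3, 4] proved that it converges with constant learning rates. Baudry et al. [1] showed that, for two arms, a constant rate $\eta$ guarantees logarithmic regret only up to a threshold $\eta\approx\Delta$. Lattimore [5, 6] and Jia and Ouyang [7] have since analysed constant rates for more arms.

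Since $\Delta$ is rarely known, [1] also proposes three gap-free tunings:

- The rate $\eta=\sqrt{\log T/T}$ gives $W_T\lesssim\sqrt{T\log T}$ (their Corollary 1).
- The rates $\eta_t=\sqrt{\log(e\vee t)/t}$ give $W_T\lesssim\sqrt T\log^{3/2}T$ (their Proposition 4).
- The rates $\eta_t=1/\sqrt t$ give $W_T\lesssim\sqrt T\log T$ (their Remark 4).

To our knowledge, no better two-armed worst-case bounds are known for unmodified SGB. Other policies attain the minimax rate $\sqrt T$ without knowing $T$ [8]. This leaves open whether the logarithms come from the analysis, from the tuning, or from SGB itself.

Step-size conditions have been studied for the linear reward-inaction scheme [9], and horizon-free regret bounds are known for REINFORCE with regularization and a doubling trick [10]. The closest results in form come from convex optimization. There, the last iterate of SGD can be made optimal when the horizon is known [11], but not otherwise [12]. Li, Chen and Wang [13] prove that a reciprocal-square summability condition is necessary for high-probability SGD bounds that hold simultaneously at all times. Our criterion has the same form as theirs, although we only ask for a bound in expectation at each horizon.

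### 1.2 SGB with a learning-rate schedule

A *schedule* is a deterministic sequence $(\eta_t)_{t\ge1}$ in $[0,1]$, not necessarily monotone. SGB samples arm $k$ with probability $p_{k,t}\propto e^{\theta_{k,t}}$, starts from $\theta_{k,1}=0$, and updates

$$\theta_{k,t+1}=\theta_{k,t}+\eta_tr_t\big(\mathbb 1(A_t=k)-p_{k,t}\big).\tag{2}$$

With two arms, let $z_t=\theta_{1,t}-\theta_{2,t}$ and $\xi_t=z_{t+1}-z_t$. Define

$$u(z)=2+2\cosh z,\qquad H(z)=2z+2\sinh z,$$

so that $H'=u$ and $u_t:=u(z_t)=1/(p_t(1-p_t))$. Since $|u'|\le u$, we have $u(z+x)\le e^{|x|}u(z)$. By (2),

$$|\xi_t|\le2\eta_t,\qquad \mathbb E_t[\xi_t]=\frac{2\Delta\eta_t}{u_t},\qquad \mathbb E_t[\xi_t^2]\le\frac{4\eta_t^2}{u_t}.\tag{3}$$

We summarize a schedule by the two sums

$$S_t=\sum_{s<t}\eta_s,\qquad V_t=1+\sum_{s<t}\eta_s^2 .$$

The following exponential-moment computation is adapted from the proof of Theorem 1 in [1].

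**Lemma 1.** *For $\alpha\in[-1,1]$, $\mathbb E_t[e^{\alpha\xi_t}]\le1+(2\alpha\Delta\eta_t+5\alpha^2\eta_t^2)/u_t$. Consequently $\mathbb E_t[e^{z_{t+1}}]\le e^{z_t}+2\Delta\eta_t+5\eta_t^2$, and*

$$\mathbb E[e^{-z_t}]\le5V_t,\qquad \mathbb E[e^{z_t}]\le5V_t+2\Delta S_t,\qquad \mathbb E[1-p_t]\ge\frac1{6V_t+2\Delta S_t}.\tag{4}$$

*Proof.* Combine (3) with $e^x\le1+x+\frac54x^2$ on $[-2,2]$. Then take $\alpha=\pm1$ and use $e^{\pm z}\le u(z)$. The last bound is Jensen's inequality for $1-p_t=1/(1+e^{z_t})$. ∎

### 1.3 Outline and contributions

Section 2 gives a counterpart of the threshold $\eta\approx\Delta$ for arbitrary schedules. At time $t$, SGB favours the best arm if $\Delta\gg V_t/S_t$ (Thm. 1). For any fixed $\beta<1$, it can fail with constant probability on small gaps $\Delta\le V_t^\beta/S_t$ (Thm. 2).

Section 3 derives the rates in Table 1. It also shows that all three bounds of [1] are tight for their tunings, and that a minimax-optimal schedule cannot take advantage of a large gap. Section 4 treats $K$ arms with identical gaps.

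| Learning rates | Best bound in [1] | Best possible $W_T$ |
|---|---|---|
| Independent of $T$ | $O(\sqrt T\log T)$ | $O(B_T)$ if and only if $\sum_TB_T^{-2}<\infty$ (Thm. 3) |
| Constant, tuned to $T$ | $O(\sqrt{T\log T})$ | $\Theta\big(\sqrt{T\log T/\log\log T}\big)$ (Thm. 4) |
| Time-varying, tuned to $T$ | $O(\sqrt{T\log T})$ | $\Theta(\sqrt T)$ (Thm. 4) |

Table 1: Worst-case regret of SGB for two arms and rates in $[0,1]$. In the first row, $B_T/\sqrt T$ is non-decreasing.

## 2 Characterizing the gaps that a schedule can detect

### 2.1 Error bound for $\Delta\gtrsim V_t/S_t$

**Theorem 1** (Last-iterate upper bound). *For every schedule, every two-armed instance and every $t$ with $\Delta S_t>0$,*

$$\mathbb E[1-p_t]\lesssim\frac{V_t}{\Delta S_t}.$$

*Proof.* Let $D=\Delta S_t$. We may assume $D\ge30V_t$. We study $H_s:=H(z_s)$, whose first-order drift does not depend on the state. Taylor's formula, $|H''|\le u$ and (3) give

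$$\mathbb E_s[H_{s+1}-H_s]\ge2\Delta\eta_s-15\eta_s^2,\qquad \mathbb E_s[(H_{s+1}-H_s)^2]\le4e^4\eta_s^2u_s.$$

Let $M$ be the martingale part of $(H_s)$. Then $H_t\ge2D-15V_t+M_t\ge\frac32D+M_t$.

By (4), $\mathbb E[u_s]\le12V_t+2D\le3D$ for $s\le t$, so $\mathbb E[M_t^2]\lesssim V_tD$. Chebyshev's inequality gives $\mathbb P(H_t\le D)\lesssim V_t/D$.

If $H_t>D$, then $z_t>0$ and $H_t\le2e^{z_t}$, so $1-p_t\le e^{-z_t}\le2/D$. ∎

### 2.2 Failure for $\Delta\le V_t^\beta/S_t$

For $0\le\Delta\le\sigma\le1$, let $\nu^{\sigma,\Delta}$ be the instance with rewards in $\{-\sigma,\sigma\}$ and means $\mu_1=\Delta$, $\mu_2=0$. On this instance,

$$|\xi_t|\le2\sigma\eta_t,\qquad \mathbb E_t[\xi_t^2]=4\sigma^2\eta_t^2/u_t.\tag{5}$$

**Theorem 2** (Last-iterate lower bound). *For every $\beta\in(0,1)$ there exist $\sigma,c\in(0,1)$ such that, for every schedule, every $\Delta\in[0,\sigma]$ and every $t$, SGB on $\nu^{\sigma,\Delta}$ satisfies*

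$$\Delta S_t\le V_t^\beta\quad\Longrightarrow\quad\mathbb E[1-p_t]\ge c.$$

The difficulty is that a schedule may alternate between large steps, where noise dominates, and long runs of small steps, where the gap dominates. We use two lemmas, proved in Appendix A. The first shows that noise makes the policy nearly deterministic.

**Lemma 2** (Anti-concentration). *For every $\kappa\in(0,1)$ there exist $\sigma\in(0,1)$ and $C$ such that, on $\nu^{\sigma,\Delta}$, for every schedule, every $t$ and every $a\ge1$,*

$$\mathbb P(u_t\le a)\le C\Big(\frac a{V_t}\Big)^\kappa\exp\Big(C\sum_{s<t}\frac{\Delta\eta_s}{a+V_t-V_s}\Big).$$

The second bounds the total drift.

**Lemma 3** (Accumulated drift). *Let $\kappa\in(0,1)$ and $0<\beta<\kappa^2$, and take $\sigma$ from Lemma 2. There exist $C$ and $V_*$, depending only on $\beta$ and $\kappa$, such that on $\nu^{\sigma,\Delta}$,*

$$V_t\ge V_*\ \text{ and }\ \Delta S_t\le V_t^\beta\quad\Longrightarrow\quad\mathbb E[z_t]\le\kappa\log V_t+C.$$

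*Proof of Theorem 2.* Fix $\kappa\in(\sqrt\beta,1)$ and the corresponding $\sigma$. Constants in this proof depend on $\beta$. Put $\gamma=(1+\kappa)/2$, $V=V_t$, $\ell=\log V$ and $\pi=\mathbb P(z_t<0)$.

*Step 1: $|z_t|$ is large.* If $|z_t|\le\gamma\ell$, then $u_t\le a:=4V^\gamma$. Since $\Delta S_t\le a$, the sum in Lemma 2 is at most 1. Hence

$$\varepsilon:=\mathbb P(|z_t|\le\gamma\ell)\le CV^{-\kappa(1-\gamma)}.$$

*Step 2: its sign is often wrong.* Every real $z$ satisfies

$$z\ge\gamma\ell\,\mathbb 1(z>\gamma\ell)-\ell\,\mathbb 1(z<0)-e^{-z}/V,$$

because $e^{-z}/V\ge(-z-\ell)_+$. For $V\ge V_*$, take expectations and apply (4) and Lemma 3:

$$\kappa\ell+C\ge\gamma\ell(1-\pi-\varepsilon)-\ell\pi-5.$$

Thus $2\pi\ge(1-\kappa)/2-\varepsilon-(C+5)/\ell$. After enlarging $V_*$, this gives $\mathbb E[1-p_t]\ge\pi/2\ge(1-\kappa)/16$.

*Step 3: small $V$.* If $V<V_*$, then (4) gives $\mathbb E[1-p_t]\ge1/(8V_*)$. ∎

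**Tightness of the bounds** For a constant rate and large $t$, $V_t/S_t\approx\eta$, which is the scale of the threshold in [1]. Theorem 2 does not extend to $\beta=1$, since that would imply $W_T\gtrsim\eta T$ and contradict Theorem 4(ii) below.

## 3 Worst-case regret for two-armed bandits

### 3.1 Necessary and sufficient condition when the horizon is unknown

**Theorem 3** (Anytime regret).

*(i) There is an absolute constant $C$ such that every schedule satisfies*

$$\sum_{T\ge1}\frac1{W_T^2}\le C.$$

*(ii) Let $B_T>0$ be such that $B_T/\sqrt T$ is non-decreasing. Some schedule satisfies $W_T=O(B_T)$ if and only if $\sum_TB_T^{-2}<\infty$. In that case $\eta_t=B_1/B_t$ is such a schedule.*

*Proof.* (i) Take $\sigma$ and $c$ from Theorem 2 with $\beta=3/4$, and set $g_t=S_t/V_t^{3/4}$. On $\nu^{\sigma,\Delta}$, each round with $\Delta g_t\le1$ contributes at least $c\Delta$ to the regret.

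*Step 1: a bound on $(g_t)$ for all schedules.* Hardy's inequality [14, Theorem 326] states that $\sum_t\big(t^{-1}\sum_{s\le t}x_s\big)^2\le4\sum_sx_s^2$ for non-negative $(x_s)$. Since $g_t\le\sum_{s<t}\eta_sV_{s+1}^{-3/4}$, it gives

$$\sum_{t\ge1}\frac{g_t^2}{t^2}\le4\sum_{s\ge1}\frac{V_{s+1}-V_s}{V_{s+1}^{3/2}}\le4\int_1^\infty v^{-3/2}\,dv=8.$$

*Step 2: one hard instance per scale.* For $T=2^k$ with $k\ge1$, let $a_k=\sum_{T/2<t\le T}g_t^2/t^2$. By Markov's inequality, at least $T/4$ rounds of this block satisfy $g_t\le2\sqrt{Ta_k}$. The gap $\Delta=\min\{\sigma,1/(2\sqrt{Ta_k})\}$ therefore gives $W_T\ge c\Delta T/4$. Since $W$ is non-decreasing,

$$\sum_{T\le n<2T}\frac1{W_n^2}\le\frac{16}{c^2T\Delta^2}\le\frac{16}{c^2}\Big(\frac{2^{-k}}{\sigma^2}+4a_k\Big).$$

Sum over $k$, using $\sum_ka_k\le8$ and $W_1=1$.

(ii) Necessity follows from (i). Conversely, the schedule $\eta_t=B_1/B_t$ is non-increasing, has $V_\infty:=\sup_tV_t<\infty$, and satisfies $S_t\ge(t-1)B_1/B_t$. By Theorem 1 and $B_t\le B_T\sqrt{t/T}$,

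$$W_T\lesssim1+\frac{V_\infty}{B_1}\sum_{t=2}^T\frac{B_t}{t}\lesssim\frac{V_\infty}{B_1}B_T.\qquad\blacksquare$$

**Discussion** No schedule attains $O(\sqrt{T\log T\log\log T})$. For each $\varepsilon>0$, some schedule attains $O\big(\sqrt{T\log T}\,(\log\log T)^{1/2+\varepsilon}\big)$. Every attainable rate in (ii) is attained under the Robbins–Monro condition $\sum_t\eta_t^2<\infty$, so violating that condition cannot improve the rate.

The bound $\eta_t\le1$ in (i) can be replaced by $\eta_t\le M$ for any $M\ge1$. Dividing the rewards by $M$ shows that (i) then holds with constant $CM^2$.

**Comparison with existing results** Both horizon-free schedules of [1] have $\sum_t\eta_t^2=\infty$. The next result, proved in Appendix B, shows that their logarithmic factors come from the tuning.

**Proposition 1.** *Let $b\in\{0,1\}$ and $\eta_t=\sqrt{\log^b(e\vee t)/t}$. Then $W_T\asymp\sqrt T(\log T)^{1+b/2}$ for $T\ge2$.*

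### 3.2 Optimal tuning when the horizon is known

**Theorem 4** (Known horizon).

*(i) Every schedule has $W_T\gtrsim\sqrt T$, and the schedule $\eta_t=(tT)^{-1/4}$ has $W_T\lesssim\sqrt T$.*

*(ii) For every constant rate $\eta\in(0,1]$ and every $T\ge1$,*

$$W_T\asymp\frac{\log(1+\eta T)}\eta+\frac{\eta T}{\log(2+\eta^2T)}.\tag{6}$$

*For large $T$, the best constant rate thus gives $W_T\asymp\sqrt{T\log T/\log\log T}$. This order is attained at $\eta=\sqrt{\log T\log\log T/T}$.*

*Proof of (i).* Theorem 3(i) gives $T/W_T^2\le C$. The stated schedule has $V_t\le3$ and $S_t\ge(t-1)^{3/4}T^{-1/4}$ for $t\le T$. By Theorem 1,

$$W_T\lesssim1+T^{1/4}\sum_{j<T}j^{-3/4}\lesssim\sqrt T.\qquad\blacksquare$$

Part (ii) is proved in Appendix C. It also shows that the bound $\sqrt{T\log T}$ of [1] is tight for the rate $\eta=\sqrt{\log T/T}$.

**Restarts** Suppose that the parameters are reset to zero at times $2^k$, and that the schedule in (i) is used in each epoch. The regret is then $O(\sqrt T)$ at all horizons. By Theorem 3, no schedule can match this without resets.

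**The cost on easy instances** A good worst-case guarantee prevents SGB from exploiting a large gap, even when the schedule depends on $T$.

**Corollary 1.** *For every $q>1$ there is $c_q>0$ with the following property. Fix a schedule and a horizon $T$, and let $\omega=W_T/\sqrt T$. Then every two-armed instance $\nu$ with gap $\Delta$ satisfies*

$$\mathcal R_T(\nu)\ge c_q\min\Big\{\frac{\Delta T}{\omega^{2q}},\ \frac{\sqrt T}{\omega^q}\Big\}.$$

*Proof.* Constants here depend on $q$. Let $m=\lceil T/2\rceil$ and $\beta=\frac12+\frac1{2q}$. Take $\sigma$ from Theorem 2, and set $\Delta'=\sigma V_m^{\beta-1/2}/\sqrt T\le\sigma$.

For $m\le t\le T$, Cauchy–Schwarz gives $S_t\le\sqrt{TV_t}$, so $\Delta'S_t\le V_t^\beta$. Theorem 2 yields $W_T\gtrsim\Delta'T$. Hence $V_m\lesssim\omega^{2q}$ and $S_m\lesssim\sqrt T\omega^q$. Finally, (4) gives $\mathcal R_T(\nu)\ge\Delta m/(6V_m+2\Delta S_m)$. ∎

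A schedule with $W_T=O(\sqrt T)$ therefore has regret of order $\min\{\Delta T,\sqrt T\}$ on **every** instance. More generally, for $0<a<1/2$, the guarantee $W_T=O(T^{1-a})$ forces regret at least $T^{a-o(1)}$ on every fixed instance with $\Delta>0$. The constant rate $\eta=T^{-a}$ attains both exponents, by (6) and [1, Theorem 1].

## 4 Results for $K>2$ arms

For $K$ arms whose sub-optimal gaps are identical, Lemma 15 of [1] bounds the regret by $O(K\sqrt T\log T)$ when $T$ is known. Our method removes the logarithm and also gives a horizon-free bound. The proof is in Appendix D.

**Proposition 2** (Identical gaps). *Consider $K$ arms with rewards in $[-1,1]$ and $\mu_1-\mu_k=\Delta>0$ for all $k\ge2$. If $V_t\le v$ and $S_t>0$, then*

$$\mathbb E[1-p_{1,t}]\le\frac{C_vK}{\Delta S_t},$$

*where $C_v$ depends only on $v$. Uniformly over these instances, the schedule of Theorem 4(i) has regret $O(K\sqrt T)$, and the schedule of Theorem 3(ii) has regret $O(KB_T)$.*

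## 5 Conclusion

For two arms, a deterministic schedule in $[0,1]$ can make SGB minimax optimal only if it depends on the horizon. Otherwise the attainable rates, among those with $B_T/\sqrt T$ non-decreasing, are exactly those with $\sum_TB_T^{-2}<\infty$. Small steps slow convergence, while large steps make the policy commit to an arm at random.

Our lower bounds do not cover data-dependent rates, baselines or regularization. We also leave open whether the summability condition is necessary for $K>2$ arms with identical gaps.

## References

[1] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, P. Rebeschini. Does Stochastic Gradient really succeed for Bandits? NeurIPS, 2025.

[2] R. Sutton, A. Barto. *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press, 2018.

[3] J. Mei et al. Stochastic gradient succeeds for bandits. ICML, 2023.

[4] J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS, 2024.

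[5] T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

[6] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

[7] Y. Jia, D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.

[8] R. Degenne, V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. ICML, 2016.

[9] D. Lamberton, G. Pagès, P. Tarrès. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 2004.

[10] J. Zhang, J. Kim, B. O'Donoghue, S. Boyd. Sample efficient reinforcement learning with REINFORCE. AAAI, 2021.

[11] P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.

[12] G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

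[13] R. Li, K. Chen, T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.

[14] G. Hardy, J. Littlewood, G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.

## A Supporting results for the proof of Theorem 2

**Roadmap** We prove Lemma 2 by the standard method of running a supersolution backwards in time. For Lemma 3, we split time at running maxima, as in Riesz's rising sun lemma. Lemma 2 controls the start of each resulting block, and Lemma 4 controls the motion within it.

We will use the following bound, valid for $a\ge1$:

$$\sum_{r<s}\frac{\eta_r^2}{a+V_s-V_r}\le\sum_{r<s}\log\frac{a+V_s-V_r}{a+V_s-V_{r+1}}\le\log V_s.\tag{7}$$

### A.1 Proof of Lemma 2

*Step 1: the test function.* Let $U(z)=z^2+u(z)$. Then $U'=H$, $U''=u$, $|U'''|\le u$ and $u\le U\le2u$. Since $H/\sqrt u=z/\cosh(z/2)+2\sinh(z/2)$, squaring gives

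$$H^2/u=U-\big(z\tanh(z/2)-2\big)^2\le U.$$

In particular $|H|\le U\le2u$. Fix an integer $n\ge2/(1-\kappa)$. For $\tau\ge1$, define

$$G(z,\tau)=\frac{\tau^{n-\kappa}}{(\tau+U(z))^n},\qquad\varphi=\frac{U(z)}{\tau+U(z)}.$$

Differentiating and using the bounds above, we obtain

$$\frac{|\partial_zG|}G\le n\min\Big\{1,\frac{2u}\tau\Big\},\qquad\frac{\partial_z^2G}G\le\frac{nu}\tau(1-\varphi)\big((n+1)\varphi-1\big),\qquad\frac{|\partial_z^3G|}G\le\frac{C_nu}\tau,$$

$$\partial_\tau\log G=\frac{n\varphi-\kappa}\tau,\qquad|\partial_\tau^2\log G|\le\frac n{\tau^2}.$$

Here and below, $C_n$ denotes a constant depending only on $n$.

*Step 2: one round.* Let $\lambda=2n\sigma^2$, with $\sigma$ small enough that $\lambda\le1$. For $s\le t$, let $\tau_s=a+\lambda(V_t-V_s)$. Fix $s<t$, write $\tau=\tau_{s+1}$, and evaluate $\varphi$ at $(z_s,\tau)$.

Between $z_s$ and $z_{s+1}$, the functions $G(\cdot,\tau)$ and $u$ vary by factors of at most $e^{2n}$ and $e^2$. By (5), $\mathbb E_s|\xi_s|^3\le8\sigma^3\eta_s^2/u_s$. Taylor's formula in $z$, with (3) and (5), gives

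$$\frac{\mathbb E_s[G(z_{s+1},\tau)]}{G(z_s,\tau)}\le1+\frac{4n\Delta\eta_s}\tau+\frac{\lambda\eta_s^2}\tau\Big[(1-\varphi)\big((n+1)\varphi-1\big)+C_n\sigma\Big].$$

Since $\tau_s=\tau+\lambda\eta_s^2$, Taylor's formula in $\tau$ gives

$$\log\frac{G(z_s,\tau)}{G(z_s,\tau_s)}\le\frac{\lambda\eta_s^2}\tau\big[\kappa-n\varphi+n\lambda\big].$$

The two square brackets add up to

$$\kappa-1+2\varphi-(n+1)\varphi^2+C_n\sigma+n\lambda\ \le\ \kappa-1+\frac1{n+1}+C_n\sigma+2n^2\sigma^2.$$

Choose $\sigma$, depending only on $\kappa$, so that the right side is non-positive. Using $1+x\le e^x$, we conclude that

$$\mathbb E_s[G(z_{s+1},\tau_{s+1})]\le G(z_s,\tau_s)\exp(4n\Delta\eta_s/\tau_{s+1}).$$

*Step 3: iteration.* We have $\tau_{s+1}\ge\tau_s/2\ge\lambda(a+V_t-V_s)/2$, and $G(z_1,\tau_1)\le\tau_1^{-\kappa}\le(\lambda V_t)^{-\kappa}$. Hence

$$\mathbb E[G(z_t,a)]\le(\lambda V_t)^{-\kappa}\exp\Big(\frac{8n}\lambda\sum_{s<t}\frac{\Delta\eta_s}{a+V_t-V_s}\Big).$$

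On $\{u_t\le a\}$ we have $G(z_t,a)\ge3^{-n}a^{-\kappa}$. Markov's inequality concludes the proof. ∎

### A.2 A nearly deterministic policy moves slowly

**Lemma 4.** *Fix $s\le m$, and let $\zeta=\inf\{r\ge s:|z_r-z_s|\ge1\}$. On every two-armed instance,*

$$\mathbb P_s(\zeta\le m)\le11\,\frac{V_m-V_s+\Delta(S_m-S_s)}{u_s}.$$

*Proof.* For $s\le r<\zeta$ we have $u_r\ge u_s/e$. By (3), the conditional mean increment of $(z_r-z_s)^2$ in such a round is at most $4e(\Delta\eta_r+\eta_r^2)/u_s$. Sum up to $\zeta\wedge m$ and apply Markov's inequality. ∎

### A.3 Proof of Lemma 3

Constants depend on $\beta$ and $\kappa$. Let $V=V_t$ and $\ell=\log V$. Choose $V_*$ so that $V\ge V_*$ implies $\ell\ge1$ and $\ell V^\beta\le V^\kappa\le V/2$. Set

$$Q_s=V_s-\ell\Delta S_s,$$

and call $s\le t$ a *record* if $Q_s\ge Q_r$ for all $r\le s$. Records are deterministic times.

*Step 1: anti-concentration at records.* If $s$ is a record, then $\Delta(S_s-S_r)\le(V_s-V_r)/\ell$ for all $r\le s$. The weights $1/(a+V_s-V_r)$ are non-decreasing in $r$. Summation by parts and (7) therefore give

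$$\sum_{r<s}\frac{\Delta\eta_r}{a+V_s-V_r}\le\frac1\ell\sum_{r<s}\frac{\eta_r^2}{a+V_s-V_r}\le1.$$

By Lemma 2, $\mathbb P(u_s\le a)\le C(a/V_s)^\kappa$ for all $a\ge1$. Since $\kappa<1$,

$$\mathbb E\Big[\frac{1+\log u_s}{u_s}\Big]=\int_1^\infty\mathbb P(u_s\le a)\frac{\log a}{a^2}\,da\le CV_s^{-\kappa}.\tag{8}$$

*Step 2: the initial phase.* Let $s_0$ be the first time with $Q_{s_0}\ge V^\kappa$. We have $1<s_0\le t$, because $Q_1=1$ and $Q_t\ge V-\ell V^\beta\ge V^\kappa$. The time $s_0$ is a record, and

$$V^\kappa\le V_{s_0}\le Q_{s_0-1}+\ell V^\beta+1\le3V^\kappa.$$

Jensen's inequality and (4) give $\mathbb E[z_{s_0}]\le\kappa\ell+\log17$.

*Step 3: drift between records.* Split $[s_0,t)$ into blocks $[s,s')$, where $s$ is a record and $s'$ is the next record, or $t$ if there is none. Fix a block and let $d=\Delta(S_{s'}-S_s)$.

There is no record in $(s,s')$, so $Q_{s'-1}\le Q_s$, and hence $V_{s'-1}-V_s\le\ell d$. With $\zeta$ as in Lemma 4, that lemma and (3) give

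$$\mathbb P_s(\zeta<s')\le\frac{22\ell d}{u_s},\qquad\mathbb E_s[z_{\zeta\wedge s'}-z_s]\le\frac{2ed}{u_s}.$$

On $\{\zeta<s'\}$ we have $|z_\zeta-z_s|\le3$, so $e^{-z_\zeta}\le e^3u_s$. Jensen's inequality and the one-step bound of Lemma 1 give

$$\mathbb E_\zeta[z_{s'}-z_\zeta]\le\log\big(1+7Ve^{-z_\zeta}\big)\le C\ell(1+\log u_s).$$

Combining these three bounds with (8) and $V_s\ge V^\kappa$,

$$\mathbb E[z_{s'}-z_s]\le C\ell^2d\;\mathbb E\Big[\frac{1+\log u_s}{u_s}\Big]\le C\ell^2d\,V^{-\kappa^2}.$$

The values of $d$ over all blocks sum to at most $\Delta S_t\le V^\beta$. Thus $\mathbb E[z_t-z_{s_0}]\le C\ell^2V^{\beta-\kappa^2}$, which is bounded because $\beta<\kappa^2$. ∎

## B Proof of Proposition 1

For $t\ge2$ we have $V_t\asymp(\log t)^{1+b}$ and $S_t\asymp\sqrt t(\log t)^{b/2}$. The upper bound, already in [1], follows from Theorem 1.

For the lower bound we may take $T$ large, since $W_T\ge1$. Take $\sigma$ from Lemma 2 with $\kappa=1/2$. Let $s=\lfloor T/\log^6T\rfloor$, so that $V_T-V_s=o(V_T)$.

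On $\nu^{\sigma,0}$, Lemma 2 gives an absolute $\varepsilon>0$ with $\mathbb P(u_s\le\varepsilon V_s)\le1/2$. On this instance $z_s$ is symmetric. Hence $E=\{z_s<0,\ u_s>\varepsilon V_s\}$ has probability at least $1/4$ once $\varepsilon V_s>4$.

Now set

$$\Delta=\frac{\varepsilon V_T}{30S_T}\asymp\frac{(\log T)^{1+b/2}}{\sqrt T}.$$

By the chain rule, the Kullback–Leibler divergence between the laws of the first $s$ rounds under $\nu^{\sigma,0}$ and $\nu^{\sigma,\Delta}$ is at most $-\frac s2\log(1-\Delta^2/\sigma^2)=o(1)$. By Pinsker's inequality, $\mathbb P(E)\ge1/5$ on $\nu^{\sigma,\Delta}$.

On $E$, Lemma 4 gives $\mathbb P_s(\zeta\le T)\le11/30+o(1)\le1/2$. So, with probability at least $1/10$, we have $z_t<1$ for all $t\in[s,T]$. This yields $\mathcal R_T\gtrsim\Delta T$. ∎

## C Proof of Theorem 4(ii)

Let $V=2+\eta^2T$, $\ell=\log V$ and $L=\log(1+\eta T)/\eta$. Note that $L\gtrsim\min\{T,1/\eta\}$.

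**Upper bound** If $\eta T<1$, use $W_T\le2T\lesssim L$. Assume now $\eta T\ge1$, so that $1/\eta\lesssim L$. By (3), Jensen's inequality and Lemma 1,

$$\Delta\sum_{t\le T}\mathbb E[1/u_t]=\frac{\mathbb E[z_{T+1}]}{2\eta}\le\frac{\log\big(1+(2\Delta\eta+5\eta^2)T\big)}{2\eta}.\tag{9}$$

*Case $\Delta>5\eta$.* We follow [1] and write $1-p_t=1/u_t+(1-p_t)^2$. Lemma 1 gives

$$\mathbb E_t[e^{-z_{t+1}}]\le e^{-z_t}-\Delta\eta(1-p_t)^2,$$

so $\Delta\sum_t\mathbb E[(1-p_t)^2]\le1/\eta$. Together with (9), this gives $\mathcal R_T\lesssim L$.

*Case $\Delta\le5\eta$.* Let $\alpha=\Delta/(5\eta)$. Lemma 1 gives $\mathbb E[e^{-\alpha z_t}]\le1$, so $\mathbb P(e^{-z_t}>\sqrt V)\le e^{-\alpha\ell/2}$. Since $1-p_t=(1+e^{-z_t})/u_t$,

$$1-p_t\le\frac{1+\sqrt V}{u_t}+\mathbb 1\big(e^{-z_t}>\sqrt V\big).$$

The right side of (9) is now $\lesssim\ell/\eta$. Using $\ell^2\lesssim\sqrt V$,

$$\mathcal R_T\lesssim\frac{\ell\sqrt V}\eta+\eta T\alpha e^{-\alpha\ell/2}\lesssim\frac V{\eta\ell}+\frac{\eta T}\ell\lesssim L+\frac{\eta T}\ell.$$

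**Lower bound** On any instance with $\Delta=1$, (4) gives

$$\mathcal R_T\ge\sum_{j=0}^{T-1}\frac1{6+8\eta j}\ge\frac L8.$$

If $\eta^2T$ is below any fixed constant, then $\eta T/\ell\lesssim\min\{T,1/\eta\}\lesssim L$. We may therefore assume that $V$ exceeds a large absolute constant.

Take $\sigma$ from Lemma 2 with $\kappa=1/2$. Set $\alpha=1/\ell\le1/2$ and $\Delta=\sigma^2\alpha\eta/2$, and consider $\nu^{\sigma,\Delta}$. Since $e^x\ge1+x+x^2/4$ on $[-2,2]$, equations (3) and (5) give

$$\mathbb E_t[e^{-\alpha\xi_t}]\ge1+\frac{\alpha^2\sigma^2\eta^2-2\alpha\Delta\eta}{u_t}=1.$$

For $t\le T$, Jensen's inequality and (4) give $\mathbb E[e^{-2\alpha z_t}]\le(5V)^{2\alpha}\le5e^2$. By Cauchy–Schwarz,

$$1\le\mathbb E[e^{-\alpha z_t}]\le e^{-1/2}+\sqrt{5e^2\,\mathbb P(z_t\le\ell/2)},$$

so $\mathbb P(z_t\le\ell/2)\gtrsim1$.

For $T/2<t\le T$ we have $V_t\ge V/4$. By (7), the sum in Lemma 2 is at most $\Delta\ell/\eta\le1$. Taking $a=4\sqrt V$ gives $\mathbb P(|z_t|\le\ell/2)\lesssim V^{-1/4}$. Therefore $\mathbb P(z_t<0)\gtrsim1$ in all these rounds, and $\mathcal R_T\gtrsim\Delta T\gtrsim\eta T/\ell$. This proves (6).

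**Optimal constant rate** The first term of (6) decreases in $\eta$. The second increases, because its derivative has the sign of $\log V-2+4/V>0$. At $\eta=\sqrt{\log T\log\log T/T}$, both are of order $\sqrt{T\log T/\log\log T}$. ∎

## D Proof of Proposition 2

Constants depend on $v$ but not on $K$. Let $p_s=p_{1,s}$, $z_s=\log\frac{p_s}{1-p_s}$ and $x_s=e^{-z_s}$. Define $\xi_s$, $u_s$ and $H_s$ from $z_s$ as before.

*Step 1: one round.* Let $\delta=\theta_{s+1}-\theta_s$, and let $q_k=p_{k,s}/(1-p_s)$ for $k\ge2$. Then

$$\xi_s=\delta_1-\log\sum_{k\ge2}q_ke^{\delta_k}.$$

We always have $\|\delta\|_\infty\le\eta_s$, and $\|\delta\|_\infty\le\eta_s(1-p_s)$ when $A_s=1$. Thus $\mathbb E_s\|\delta\|_\infty^2\le2\eta_s^2(1-p_s)$. Moreover $|\xi_s|\le2\|\delta\|_\infty$, and Hoeffding's lemma gives

$$0\le\log\sum_{k\ge2}q_ke^{\delta_k}-\sum_{k\ge2}q_k\delta_k\le\tfrac12\|\delta\|_\infty^2.$$

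Because the gaps are identical, $\mathbb E_s[\delta_1]=\eta_s\Delta/u_s$ and $\mathbb E_s[\delta_k]=-\eta_s\Delta q_k/u_s$. Therefore

$$\frac{\eta_s\Delta}{u_s}-\eta_s^2(1-p_s)\le\mathbb E_s[\xi_s]\le\frac{2\eta_s\Delta}{u_s},\qquad\mathbb E_s[\xi_s^2]\le8\eta_s^2(1-p_s).$$

Taylor's formula and $u_s(1-p_s)=1+x_s$ now give

$$\mathbb E_s[x_{s+1}^2]\le x_s^2(1+C\eta_s^2),\qquad\mathbb E_s[e^{z_{s+1}}]\le e^{z_s}+2\eta_s\Delta+C\eta_s^2,$$

$$\mathbb E_s[H_{s+1}-H_s]\ge\eta_s\Delta-C\eta_s^2(1+x_s),\qquad\mathbb E_s[(H_{s+1}-H_s)^2]\le C\eta_s^2(1+x_s^2+e^{z_s}).$$

*Step 2: conclusion.* Let $D=\Delta S_t$, and assume $D\ge K$ without loss of generality. Since $x_1=K-1$, the first two bounds give $\mathbb E[x_s^2]\le CK^2$ and $\mathbb E[e^{z_s}]\le CD$ for $s\le t$.

Let $M$ be the martingale part of $(H_s)$, started at zero. Since $H_1\ge-2K$, the last two bounds give

$$H_t\ge D-N+M_t,\qquad N=2K+C\sum_{s<t}\eta_s^2(1+x_s),$$

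with $\mathbb E[N]\le CK$ and $\mathbb E[M_t^2]\le C(D+K^2)$. Markov's and Chebyshev's inequalities yield $\mathbb P(H_t\le D/3)\le CK/D$. On the complementary event, $1-p_t\le6/D$. This proves the first claim.

The regret equals $\Delta\sum_t\mathbb E[1-p_{1,t}]$, so the two regret bounds follow by summing as in Theorems 3(ii) and 4(i). ∎
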